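# How Optimistic Can a Concave System Look? Sharp Bounds for Selecting the Best Optimizing System from Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data-driven selection of the best optimizing system, contenders are compared through the optimal values of their sample average approximations. These values are biased upward. We determine how large the bias can be when we know only that performance is concave in a $d$-dimensional decision and that the noise at each fixed decision is limited. No entropy, Lipschitz, diameter or gradient bound is used.

With $n\gg d$ samples, unit variance and sub-Gaussian tails, an overshoot of $\kappa\sqrt{d/n}$ with $\kappa>1$ has probability at most $\exp\{-d(\frac{\kappa^2-1}{2}-\log\kappa-o(1))\}$. This is exactly the rate of a linear Gaussian objective. It yields the exact worst-case exponent of the probability of false selection under equal allocation.

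With only $p\ge2$ moments and $n\gtrsim d\log d$, the worst-case bias has order $\sqrt{d/n}+d\,n^{1/p-1}$. For $p>2$, concave systems are asymptotically no more optimistic than linear ones when $n\gg d^{p/(p-2)}$, and can be unboundedly more optimistic when $n\ll d^{p/(p-2)}$. A median-of-means procedure removes this penalty.

## 1 Introduction

A decision maker often has to choose among systems that can each be tuned. A product is judged at its best inventory level, and a service design at its best price. Si, Tang and Zheng (2022) formulate this task as *selecting the best optimizing system* (SBOS). In their data-driven setting, each system is scored by the optimal value of its sample average approximation (SAA). This score is optimistic (Mak, Morton and Wood 1999), so an inferior system can win by fitting its own noise.

That paper controls estimation error in two unrelated ways. For simulation optimization, it assumes concave sample paths and sub-Gaussian values, together with bounds on the diameter, the gradient and the gradient noise. For data-driven optimization, it drops concavity and assumes a bounded class with a finite entropy integral.

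We ask what the first two assumptions give on their own in the data-driven setting. *If performance is concave in $d$ decision variables, and each fixed decision can be evaluated with limited noise, how optimistic can the SAA value be?*

The usual route to an answer is closed, because uniform convergence can fail for bounded concave functions of two variables. Still, there is a natural benchmark. For a linear objective of unit variance, the bias from $n$ samples is at most $\sqrt{d/n}$. We find when nonlinear concave objectives obey this benchmark, including its constant, and by how much they exceed it otherwise.

### 1.1 Main Contributions

First, we show that linear Gaussian objectives are asymptotically the most optimistic light-tailed concave objectives, both in mean and in large deviations (Theorem 1). This gives a sharp threshold of $d/\Delta^2$ samples per system for SAA to resolve a gap $\Delta$, and the exact worst-case error exponent above that threshold (Theorem 2).

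Second, we determine the worst-case bias under $p$ moments, up to constants depending on $p$ (Theorem 3 and Proposition 2). The polynomial tail of an ordinary sample mean is inflated by a factor of order $d^p$. The linear benchmark therefore breaks down at the sample size $d^{p/(p-2)}$ (Corollary 1).

Third, we show that this breakdown is a defect of SAA. Under finite variance, SAA needs order $d^2/\Delta^2$ samples per system in the worst case. Order $d/\Delta^2$ suffices for a median of means (Theorem 4).

### 1.2 Connections to Related Literature

Classical finite-sample bounds for SAA cover the decision set and depend on a Lipschitz constant and a diameter (Shapiro and Nemirovski 2005). Oliveira and Thompson (2023) allow heavy tails, assuming moments of a random Hölder modulus. Guigues, Juditsky and Nemirovski (2017) bound the SAA value of convex programs through the subgradient noise. Liu and Tong (2024) and Carmon, Livni and Yehudayoff (2024) study SAA solutions under gradient or Lipschitz conditions. These quantities can all be arbitrarily large in our setting. Yang and Yuan (2026) study local minimax regret for linear objectives. Feldman (2016) shows that, without a Lipschitz bound, SAA solutions can fail in dimension two.

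For bounded objectives, the order $\sqrt{d/n}$ of the mean bias can be derived by combining two known facts about Gibbs distributions (Kalai and Vempala 2006; Xu and Raginsky 2017). We therefore treat that order as a preliminary. To our knowledge, the exact constant, the exact exponent and the heavy-tail transition are new.

Several tools are borrowed:

- The self-similar random point in Lemma 4 is the "core" of Bubeck, Lee and Eldan (2017).
- Bounding selection bias by mutual information follows Russo and Zou (2016).
- The volume comparison with a shrunken copy of a convex set appears in Blum and Kalai (1999).
- The truncation follows Fuk and Nagaev (1971). Treating the largest summands separately is familiar from covariance estimation (Adamczak et al. 2010).

**Notations.** We write $\|\cdot\|_p$ for the $L^p$ norm and $x_+=\max(x,0)$. Positive constants $C,c$ may change between occurrences, and $C_p,c_p$ depend only on $p$. For $\kappa\ge1$, let
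$$I(\kappa)=\tfrac12(\kappa^2-1)-\log\kappa .$$

## 2 Setting

### 2.1 Data-driven Concave Systems

A system has a compact convex decision set $\mathcal X\subset\mathbb R^d$ and a known performance function $F(x,\xi)$. The law of $\xi$ is unknown. Given i.i.d. samples $\xi_1,\dots,\xi_n$, define
$$f(x)=\mathbb EF(x,\xi),\qquad v=\max_{\mathcal X}f,\qquad \hat f(x)=\frac1n\sum_{j=1}^nF(x,\xi_j),\qquad \hat v=\max_{\mathcal X}\hat f .$$
Let $h(x,\xi)=F(x,\xi)-f(x)$ and $\hat h=\hat f-f$.

Noise is measured one decision at a time. Set $\sigma_p=\sup_x\|h(x,\xi)\|_p$. Let $\sigma_*\in[0,\infty]$ be the smallest number such that $\mathbb Ee^{\lambda h(x,\xi)}\le e^{\lambda^2\sigma_*^2/2}$ for all $x$ and $\lambda$.

**Assumption 1.** $F(x,\xi)$ is measurable in $\xi$ and continuous and concave in $x$, and $\sigma_2<\infty$.

This assumption holds throughout. By uniform integrability, it makes $f$ continuous.

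To see the linear benchmark, suppose $F$ is affine in $x$. Then $h(x,\cdot)=e_0+\sum_k\alpha_k(x)e_k$, with at most $d$ centered orthonormal variables $e_k$ that are orthogonal to $e_0$. Since $|\alpha(x)|\le\sigma_2$, Cauchy–Schwarz gives
$$\mathbb E\hat v-v\le\sigma_2\sqrt{d/n}.\tag{1}$$

### 2.2 Selection

There are $K\ge2$ independently sampled systems with values $v_1>v_2\ge\dots\ge v_K$. The symbols $d,\sigma_p,\sigma_*$ now denote bounds common to all systems. Let $\Delta_i=v_1-v_i$, $\Delta=\Delta_2$ and $H_2=\max_{i>1}i/\Delta_i^2$. The probability of false selection (PFS) is the probability that system 1 is not returned.

We consider two SAA procedures with total budget $T$.

- *Equal allocation* draws $n=\lfloor T/K\rfloor$ samples per system and returns the system with the largest $\hat v_i$.
- *Sequential elimination* is Algorithm 2 of Si, Tang and Zheng (2022). It has $L=\lfloor\log_2K\rfloor$ phases. A phase with $k$ survivors draws $\lfloor T/(Lk)\rfloor$ fresh samples from each and keeps the $\lfloor k/2\rfloor$ largest SAA values.

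## 3 Analysis for Light-tailed Systems

### 3.1 Optimism of the SAA Value

If $x^*$ maximizes $f$, then $\hat v-v\ge\hat h(x^*)$. Downward errors are thus no worse than those of one sample mean, and only the upper tail needs study. We start with a coarse bound.

**Proposition 1.** For all $n,d$ and $z>0$,
$$\mathbb P(\hat v-v>z)\le7\cdot16^d\exp\left(-\frac{nz^2}{32\sigma_*^2}\right).$$

The first main result replaces these constants by exact ones.

**Theorem 1.** For every $\kappa>1$, $\eta>0$ and $\Gamma\ge1$, there is $C=C(\kappa,\eta,\Gamma)$ with the following property. If $\sigma_2\le1$, $\sigma_*\le\Gamma$ and $n\ge Cd$, then
$$\mathbb P\left(\hat v-v>\kappa\sqrt{d/n}\right)\le e^{-d(I(\kappa)-\eta)}.$$

The proofs are in Appendices A.2 and A.3. The linear Gaussian system of Section 5.1 shows that $I(\kappa)$ cannot be increased.

**Remark.** The exponent depends on the variance alone. The sub-Gaussian parameter affects only how large $n/d$ must be.

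### 3.2 Performance Guarantee for Selection

**Theorem 2.**

(a) If $T\ge LK$, sequential elimination satisfies
$$\mathrm{PFS}\le32L\cdot16^d\exp\left(-\frac{T}{400\,\sigma_*^2LH_2}\right).$$

(b) Fix $K\ge2$, $\Gamma\ge1$ and $\kappa>0$. Let $\mathrm{PFS}^*$ be the supremum of the PFS of equal allocation over all instances with $\sigma_2\le1$, $\sigma_*\le\Gamma$ and $\Delta\ge\kappa\sqrt{d/n}$. Let $d\to\infty$ and $d/n\to0$. If $\kappa<1$, then $\mathrm{PFS}^*\to1$. If $\kappa>1$, then
$$-\frac1d\log\mathrm{PFS}^*\ \longrightarrow\ I(\kappa_1)+\frac{(\kappa-\kappa_1)^2}{2},\qquad\kappa_1=\frac{\kappa+\sqrt{\kappa^2+8}}4 .$$

The proof is in Appendix A.4. By part (a), a budget of order $LK+\sigma_*^2LH_2(d+\log(L/\delta))$ gives PFS at most $\delta$. Theorem 2 of Si, Tang and Zheng (2022) requires order $LK\max_i\mathcal J_i^2/\Delta_i^2$, where $\mathcal J_i$ is an entropy integral. Section 5.3 shows that $\mathcal J_i$ cannot be bounded in terms of $d$ and $\sigma_*$.

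## 4 Algorithm and Analysis for Heavy-tailed Systems

### 4.1 Optimism under Finitely Many Moments

The linear bound (1) needs only a variance. Concave objectives behave differently.

**Theorem 3.**

(a) Let $p\ge2$ and $n\ge600\,d\log(ed)$. For all $z>0$,
$$\mathbb P(\hat v-v>z)\le C_p\left[16^de^{-c_pnz^2/\sigma_2^2}+\frac{d^p\sigma_p^p}{n^{p-1}z^p}\right].$$
Consequently,
$$\mathbb E\hat v-v\le C_p\left(\sigma_2\sqrt{d/n}+\sigma_p\,d\,n^{1/p-1}\right).$$

(b) For every $p>2$, $\kappa>1$, $\eta>0$ and $\Gamma\ge1$, there is $C=C(p,\kappa,\eta,\Gamma)$ with the following property. If $\sigma_2\le1$, $\sigma_p\le\Gamma$ and $n\ge Cd\log(ed)$, then
$$\mathbb P\left(\hat v-v>\kappa\sqrt{d/n}\right)\le e^{-d(I(\kappa)-\eta)}+C\,d^{p/2}n^{1-p/2}.$$

The proofs are in Appendices A.2 and A.3. The following lower bounds match part (a).

**Proposition 2.** Let $p\ge2$ and $n,d\ge1$.

(a) For each $z\ge dn^{1/p-1}$, some system with $\sigma_p\le1$ has $\mathbb P(\hat v-v>z)\ge c_p\,d^pn^{1-p}z^{-p}$.

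(b) Some system with $\sigma_p\le1$ has $\mathbb E\hat v-v\ge c_p(\sqrt{d/n}+dn^{1/p-1})$.

By part (b), the sample sizes excluded from Theorem 3(a) already allow a bias of at least $c_p\sigma_p$, comparable to the noise of a single observation.

**Corollary 1.** Consider a sequence of systems with $d\to\infty$ and $\sigma_2\le1$. Then
$$\mathbb E\hat v-v\le(1+o(1))\sqrt{d/n}$$
in each of the following cases:

1. $\sigma_*=O(1)$ and $n/d\to\infty$.
2. $\sigma_p=O(1)$ for a fixed $p>2$, and $n/d^{p/(p-2)}\to\infty$.

The constant 1 is attained in both cases. If instead $n/d^{p/(p-2)}\to0$, there are systems with $\sigma_p\le1$ whose bias divided by $\sqrt{d/n}$ tends to infinity.

Proposition 2 and Corollary 1 are proved in Appendix A.5.

### 4.2 Selection under Finite Variance

Pit the system of Proposition 2(a) against a deterministic system whose value is higher by $\Delta$. With $\sigma_2\le1$, equal allocation can then have $\mathrm{PFS}\ge c\min\{1,d^2/(n\Delta^2)\}$. The median of means (Nemirovsky and Yudin 1983) avoids this loss when applied decision by decision.

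**Algorithm 1 (Median-of-means selection).**

1. Input $T$, $K$ and an odd integer $m\le n=\lfloor T/K\rfloor$.
2. For each system $i$, collect $m$ blocks of $\lfloor n/m\rfloor$ samples and form their average objectives $\hat f_{i,1},\dots,\hat f_{i,m}$.
3. Compute $\tilde v_i=\max_x\operatorname{median}_{k\le m}\hat f_{i,k}(x)$.
4. Return a system with the largest $\tilde v_i$.

**Theorem 4.** There is an absolute constant $c>0$ such that, if $m\le cn\Delta^2/\sigma_2^2$, Algorithm 1 satisfies $\mathrm{PFS}\le7K\,16^de^{-m}$.

The proof is in Appendix A.6. For $\Delta\le\sigma_2$, order $\sigma_2^2(d+\log(K/\delta))/\Delta^2$ samples per system therefore give PFS at most $\delta$. This guarantee concerns sampling cost only, since the objective in step 3 need not be concave.

## 5 Applications

We describe three systems that mark the limits of the theory.

### 5.1 Allocation under a Risk Budget

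Let $\mathcal X$ be the unit ball, $\xi\sim\mathcal N(0,\mathrm{Id}_d)$ and $F(x,\xi)=\langle x,\xi\rangle$. Then $v=0$, $\sigma_2=\sigma_*=1$, and $n\hat v^2$ is chi-square with $d$ degrees of freedom.

Hence $\mathbb E\hat v\ge\sqrt{2d/(\pi n)}$. As $d\to\infty$, the ratio $\hat v/\sqrt{d/n}$ tends to 1 in mean. Cramér's theorem gives $\mathbb P(\hat v>\kappa\sqrt{d/n})=e^{-d(I(\kappa)+o(1))}$ for $\kappa>1$.

### 5.2 Assembly with Rare Bulk Orders

A product needs one component from each of $q$ families, and each family has $k$ variants. The decision $x_b$ divides one unit of stock among the variants of family $b$. The decision set is a product of simplices and has dimension $q(k-1)$.

A bulk order arrives with probability $\alpha$. It requests independent uniform variants $J_1,\dots,J_q$ and pays $R$ per assembled unit:
$$F(x,\xi)=R\cdot\mathbf 1\{\text{order}\}\cdot\min_{b\le q}x_{b,J_b}.\tag{2}$$
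No fixed stocking plan serves more than about a $1/k$ share of a typical order. A plan fitted after seeing the order serves all of it. This produces the factor $d$ in Theorem 3.

### 5.3 A System without Uniform Convergence

This example follows Feldman (2016). Take $N$ disjoint caps of the unit disc. Let $\phi_k$ vanish outside cap $k$ and rise linearly to 1 at its tip. For independent fair bits $\xi^{(k)}$, the function $F(x,\xi)=-\sum_k\xi^{(k)}\phi_k(x)$ is concave with values in $[-1,0]$.

With probability $1-(1-2^{-n})^N$, some bit is zero in all $n$ samples. The corresponding tip is an SAA solution at which $\hat f-f=1/2$. Since $N$ is arbitrary, our assumptions control neither the uniform error nor the quality of every SAA solution. They do control the SAA value, which is all that selection uses.

## 6 Conclusion

Concavity and pointwise noise bounds determine the worst-case optimism of SAA. With light tails it is exactly that of a linear Gaussian system. With $p$ moments the linear benchmark holds above the sample size $d^{p/(p-2)}$ and fails below it.

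Three questions remain. We have not found the leading constant at the critical scales $n\asymp d$ and $n\asymp d^{p/(p-2)}$. Our lower bounds concern SAA, so the best exponent over all selection procedures is not determined. Finally, we do not give an efficient implementation of Algorithm 1.

## Appendix A Proofs of Statements

### A.1 Geometric Preliminaries

Volumes are taken in the affine hull of $\mathcal X$. If its dimension is below $d$, all volume ratios below only improve. Write $F_j=F(\cdot,\xi_j)$ and $h_j=h(\cdot,\xi_j)$, and define
$$r(x)=v-f(x),\qquad S(a)=\{x\in\mathcal X:r(x)\le a\}.$$
Fix $a>0$ and $s\in(0,1/2]$. Let $x_a$ be the centroid of $S(a)$, and set
$$B=\{y\in\mathcal X:\ sx_a+(1-s)y\in S(4a)\}.$$
The set $B$ is convex and contains $S(4a)$. Shrinking $S(4a)$ by a factor of 4 toward a maximizer of $f$ maps it into $S(a)$. Hence
$$\operatorname{vol}B\le2^d\operatorname{vol}S(4a)\le8^d\operatorname{vol}S(a).$$

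The first lemma bounds a concave function at any point by its values at three test points.

**Lemma 1.** Let $U_0\subset S(a)$ and $U_1\subset B$ be measurable sets with
$$\operatorname{vol}U_0\le\tfrac16\operatorname{vol}S(a),\qquad\operatorname{vol}U_1\le\tfrac16(s/8)^d\operatorname{vol}B.\tag{3}$$
For each $y\in\mathcal X$ there are $x\in S(a)\setminus U_0$ and $z\in B\setminus U_1$ with the following property. Every concave $g$ such that
$$g(x_a)\ge v-2a,\qquad g(x)\ge v-2a,\qquad g(z)\le v+a-\min\{r(z),4a\}\tag{4}$$
satisfies $g(y)\le v+4a$ if $y\in B$, and $g(y)<v-2a$ if $y\notin B$.

*Proof.* If $y\in B$, put $y'=y$. Otherwise, by continuity, choose $y'$ on the segment $[x_a,y]$ with $r(sx_a+(1-s)y')=4a$. In both cases $y'\in B$.

Let $X$ be uniform on $S(a)$ and $Z=sX+(1-s)y'$. Then $Z$ is uniform on a subset of $B$ of volume at least $(s/8)^d\operatorname{vol}B$. By (3), the event $\{X\in U_0\text{ or }Z\in U_1\}$ has probability at most $1/3$.

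If $y\in B$, take any outcome $(x,z)$ outside this event. Concavity and (4) give $(1-s)(g(y)-v)\le a+2sa$, so $g(y)\le v+4a$.

If $y\notin B$, the convex set $\{x\in S(a):r(sx+(1-s)y')<4a\}$ omits the centroid $x_a$. Grünbaum's theorem (1960) states that every closed half-space containing the centroid of a convex body holds at least $1/e$ of its volume. By separation, $\mathbb P(r(Z)\ge4a)\ge1/e>1/3$. We may therefore also require $r(z)\ge4a$, so that $g(z)\le v-3a$. Since $z$ is a convex combination of $x_a$, $x$ and $y$, this forces $g(y)<v-2a$. ∎

The second lemma controls the large summands uniformly over $B$. Define
$$M(u)=\sup_{y\in B}\sum_{j=1}^n(F_j(y)-v-u)_+ .$$

**Lemma 2.** Let $p\ge2$ and $u\ge\max\{36a,\ 96\sigma_p(n/d)^{1/p}\}$. Then $M(u)\le54\,ad\log(ed)+M'$, where $\|M'\|_p\le C_p\sigma_p\,d\,n^{1/p}$.

*Proof.* For $1\le N\le n$, let $Q_N(x)$ be the $N$-th largest of $|h_1(x)|,\dots,|h_n(x)|$. Since $Q_N(x)^{pN}\le\sum_{|A|=N}\prod_{j\in A}|h_j(x)|^p$, independence gives
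$$\mathbb EQ_N(x)^{pN}\le\binom nN\sigma_p^{pN}\le(en\sigma_p^p/N)^N .$$
Let $X$ be uniform on $S(4a)$, and let $\mathbb E_X$ average over $X$ with the data fixed. Put
$$\theta_N'=\big(\mathbb E_XQ_N(X)^{pN}\big)^{1/(pN)},\qquad\theta_N=6\theta_N'+Q_N(x_a).$$
Fubini's theorem gives
$$\|\theta_N\|_{pN}\le12\sigma_p(n/N)^{1/p}.\tag{5}$$

Fix the data and $y\in B$. Set $y_0=sx_a+(1-s)y\in S(4a)$, $t=N/(N+d)$ and $Z=(1-t)X+ty_0$. The density of $Z$ relative to the law of $X$ is at most $(1-t)^{-d}\le e^N$. Therefore $\mathbb E_XQ_N(Z)\le e^{1/p}\theta_N'$, and some outcome $(x,z)$ has $Q_N(x)+Q_N(z)\le3\theta_N'$.

For all but at most $3(N-1)$ indices $j$, we have $|h_j|\le Q_N$ at each of $x$, $z$ and $x_a$. For these indices, concavity gives
$$t(F_j(y_0)-v)\le(F_j(z)-v)-(1-t)(F_j(x)-v)\le3\theta_N'+4a,$$
$$(1-s)(F_j(y)-v)\le F_j(y_0)-v+s(Q_N(x_a)+a).$$
Thus the $(3N-2)$-th largest of the numbers $F_j(y)-v$, when it exists, is at most $(1+d/N)(\theta_N+9a)$.

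Group the order statistics in threes, and use $u\ge36a$ when $N>d$. This gives
$$M(u)\le54\,ad\log(ed)+6d\sum_{N\le d}\frac{\theta_N}{N}+6\sum_{N>d}(\theta_N-u/4)_+ .$$
By (5), the first sum has $L^p$ norm at most $C_p\sigma_pn^{1/p}$. For $N>d$ we have $\|\theta_N\|_{pN}\le u/8$. The inequality $(\theta-b)_+\le\theta^N/b^{N-1}$ then gives $\|(\theta_N-u/4)_+\|_p\le2^{1-N}\|\theta_N\|_{pN}$. Summing over $N$ finishes the proof. ∎

### A.2 Proofs of Proposition 1 and Theorem 3(a)

Let $E(a,s)$ be the event that $\hat v\le v+4a$, that $\hat f(x_a)\ge v-2a$, and that all maximizers of $\hat f$ lie in $B$.

**Lemma 3.** We have
$$\mathbb P(E(a,s)^c)\le7(8/s)^de^{-na^2/(2\sigma_*^2)}.$$
If $p\ge2$ and $n\ge600\,d\log(ed)$, we also have
$$\mathbb P(E(a,s)^c)\le C_p\left[(8/s)^de^{-c_pna^2/\sigma_2^2}+\delta/s\right],\qquad\delta=(d\sigma_p/a)^pn^{1-p}.$$

*Proof.* Let $U_0=\{x\in S(a):\hat h(x)<-a\}$.

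For the first bound, take $U_1=\{z\in B:\hat h(z)>a\}$. If (3) holds and $x_a\notin U_0$, then Lemma 1 applied to $g=\hat f$ yields $E(a,s)$. By Fubini's theorem and Markov's inequality, these conditions fail with probability at most $(7+6(8/s)^d)e^{-na^2/(2\sigma_*^2)}$.

For the second bound, we may assume $\delta\le\min\{s/8,1536^{-p}\}$, since otherwise it holds for large $C_p$. Then $u=na/(16d)$ meets the conditions of Lemma 2, and Markov's inequality gives $\mathbb P(M(u)>na/2)\le C_p\delta$.

Write $r'=\min\{r,4a\}$. Since $F_j-v=h_j-r$ and $r'\le u$, we have $\min\{F_j-v,u\}\le\min\{h_j,2u\}-r'$. So when $M(u)\le na/2$, the last inequality in (4) holds for $g=\hat f$ at every point of $B$ outside
$$U_1=\Big\{z\in B:\ \frac1n\sum_j\min\{h_j(z),2u\}>\frac a2\Big\}.$$

Fix $z$ and let $W=\min\{\pm h(z,\xi),2u\}$, with either sign. Then $\mathbb EW\le0$. For $\lambda>0$, use Taylor's formula where $\lambda W\le p$, and the monotonicity of $w^{-p}e^{\lambda w}$ on $[p/\lambda,\infty)$ elsewhere. This gives
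$$\mathbb Ee^{\lambda W}\le1+\tfrac12e^p\lambda^2\sigma_2^2+\sigma_p^p(2u)^{-p}e^{2\lambda u}.$$
Choose $\lambda=\min\{a/(2e^p\sigma_2^2),\ \log(1/\delta)/(2u)\}$, and note that $n\sigma_p^p(2u)^{-p}=8^p\delta$. Chernoff's bound gives
$$\mathbb P\Big(\frac1n\sum_jW_j>\frac a2\Big)\le e^{8^p}e^{-n\lambda a/4}\le\beta,\qquad\beta:=e^{8^p}\big(e^{-na^2/(8e^p\sigma_2^2)}+\delta^{2d}\big).$$
Hence $\mathbb P(z\in U_1)\le\beta$ and $\mathbb P(x\in U_0)\le8^p\delta+\beta$ for fixed $z$ and $x$. Arguing as before,
$$\mathbb P(E(a,s)^c)\le C_p\delta+7(8^p\delta+\beta)+6(8/s)^d\beta .$$
Finally, $(8/s)^d\delta^{2d}\le\delta$. ∎

Taking $s=1/2$ and $a=z/4$ proves Proposition 1 and the tail bound in Theorem 3(a). Integrating the minimum of that bound and 1 over $z>0$ proves the bound on the mean. ∎

### A.3 Proofs of Theorem 1 and Theorem 3(b)

The idea is to hide a nearly optimal SAA decision inside a weighted average of independent copies of itself. Such an average reveals little about the data.

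**Lemma 4.** Let $t\in(0,1)$, and let $Y,Y_0,Y_1,\dots$ be i.i.d. bounded random vectors in $\mathbb R^d$. Put
$$\alpha_k=t(1-t)^k,\qquad X=\sum_{k\ge0}\alpha_kY_k,\qquad Z=(1-t)X+tY .$$
Then $Z$ has the same law as $X$. The mutual information between $Y$ and $Z$ is at most $d\log\frac1{1-t}$.

*Proof.* The equality of laws follows by shifting indices. Now add independent $\mathcal N(0,\gamma^2\mathrm{Id}_d)$ noise to $Y$ and to every $Y_k$. The resulting $X$ has finite differential entropy $\mathsf H(X)$, and the resulting mutual information is
$$\mathsf H(Z)-\mathsf H((1-t)X)=d\log\frac1{1-t}.$$
Let $\gamma\to0$, and use the lower semicontinuity of mutual information under weak convergence. ∎

We prove the two statements together. Call Theorem 1 the *light case* and Theorem 3(b) the *heavy case*. Put
$$\varepsilon=\sqrt{d/n},\qquad\delta_0=d^{p/2}n^{1-p/2},\qquad\pi=\mathbb P(\hat v-v>\kappa\varepsilon).$$
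If the claim fails, there is a sequence of systems with $\varepsilon\to0$ and $\pi>e^{-d(I(\kappa)-\eta)}$. In the heavy case the sequence also satisfies $d\log(ed)/n\to0$ and $\delta_0/\pi\to0$. All limits below are along this sequence, and $d$ may stay bounded.

**Step 1: a decision that is good for both objectives.** Fix a small $s>0$ and set $a=\varepsilon/\sqrt s$. The exponential term in Lemma 3 is at most $C(8/s)^de^{-cd/s}$. For small $s$, this is at most $\frac s2e^{-dI(\kappa)}$ for every $d\ge1$. In the heavy case, the remaining term is $O(\delta_0)=o(\pi)$.

So the event $A=E(a,s)\cap\{\hat v-v>\kappa\varepsilon\}$ eventually has $\mathbb P(A)\ge(1-s)\pi$. In particular,
$$\frac1d\log\frac1{\mathbb P(A)}\le I(\kappa)-\eta+\log\frac1{1-s}.\tag{6}$$
Let $\hat x$ be a measurable maximizer of $\hat f$, and put $Y=sx_a+(1-s)\hat x$. On $A$,
$$Y\in S(4a),\qquad\hat f(Y)-v\ge\kappa'\varepsilon,\qquad\text{where }\kappa'=(1-s)\kappa-2\sqrt s .$$

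**Step 2: averaging.** Draw the data from their conditional law given $A$. Let $Y_0,Y_1,\dots$ be independent copies of the resulting $Y$, independent of the data. Form $X,Z\in S(4a)$ as in Lemma 4, with $t=1-1/\kappa$. Write $\mathbb E_A$ for expectation in this experiment.

The point $Z$ depends on the data only through $Y$. By the chain rule and Lemma 4, the relative entropy of the law of $(\xi_1,\dots,\xi_n,Z)$, with respect to the product of the original data law and the law of $X$, is at most
$$d\log\kappa+\log(1/\mathbb P(A)).\tag{7}$$

Define the deterministic functions
$$\mu(\xi)=\mathbb E_Xh(X,\xi),\qquad w(x,\xi)=h(x,\xi)-(1-t)\mu(\xi).$$
Concavity gives $t\hat f(Y)\le\hat f(Z)-(1-t)\hat f(X)$. Because $X$ and $Z$ have the same law, $\mathbb E_A[f(Z)-(1-t)f(X)]\le tv$. Because $X$ is independent of the data, it follows that
$$t\kappa'\varepsilon\le\mathbb E_A\,\frac1n\sum_jw(Z,\xi_j).\tag{8}$$

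**Step 3: the variance of $w$.** Let $\xi$ be a fresh sample from the original law. The Jensen gap
$$J=F(X,\xi)-\sum_k\alpha_kF(Y_k,\xi)$$
is nonnegative. Its conditional mean given $(Y_k)$ is at most $4a$, since every $Y_k\in S(4a)$.

Put $G=\sum_k\alpha_kh(Y_k,\xi)$. Then $h(X,\xi)-G$ equals $J$ minus this conditional mean, so its $L^1$ norm is at most $8a\to0$. Its $L^p$ norm is at most $2\sigma_p=O(1)$, where we take $p=4$ in the light case. Since $p>2$, interpolation gives $\|h(X,\xi)-G\|_2\to0$. Setting $\mu_0=\mathbb E[G\mid\xi]$, we also get $\|\mu-\mu_0\|_2\to0$.

Given $\xi$, the variables $h(Y_k,\xi)$ are i.i.d. with mean $\mu_0$. Moreover, $\sum_k\alpha_k^2=t/(2-t)\ge t^2$. Hence
$$\mathbb E\big(G-(1-t)\mu_0\big)^2=\frac t{2-t}\big(\mathbb Eh(Y_0,\xi)^2-\mathbb E\mu_0^2\big)+t^2\,\mathbb E\mu_0^2\le\frac t{2-t}.$$
Therefore
$$\mathbb Ew(X,\xi)^2\le\frac t{2-t}+o(1).\tag{9}$$

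**Step 4: truncation.** In the light case set $\tilde w=w$. In the heavy case set $u=96\Gamma(n/d)^{1/p}$, and let $\tilde w$ be $w$ clipped to $[-4u,4u]$. Eventually $u\ge36a$. Since $r(Z)\le4a\le u$,
$$\sum_jw(Z,\xi_j)\le\sum_j\tilde w(Z,\xi_j)+M(u)+\sum_j(|\mu(\xi_j)|-2u)_+ .$$
For independent $W_j\ge0$, Rosenthal's inequality (1970) states that
$$\Big\|\sum_jW_j\Big\|_p\le C_p\Big[\sum_j\mathbb EW_j+\Big(\sum_j\mathbb EW_j^p\Big)^{1/p}\Big].$$
So, under the original law, the sum involving $\mu$ has $L^p$ norm $O(nu^{1-p}+n^{1/p})=O(dn^{1/p})$.

Any function $W$ of the data satisfies $\mathbb E_A|W|\le\mathbb P(A)^{-1/p}\|W\|_p$. Also $dn^{1/p-1}=\varepsilon\delta_0^{1/p}$. By Lemma 2, replacing $w$ with $\tilde w$ in (8) thus costs at most
$$\frac{54\,ad\log(ed)}n+O\big(\varepsilon(\delta_0/\pi)^{1/p}\big)=o(\varepsilon).$$

Now let $\lambda=(\kappa+1)\varepsilon$ and $\psi(x)=\log\mathbb Ee^{\lambda\tilde w(x,\xi)}$. In both cases, uniformly in $x$,
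$$\psi(x)\le\tfrac12\lambda^2\,\mathbb Ew(x,\xi)^2+o(\varepsilon^2).\tag{10}$$
In the light case this is Taylor's formula, since $w$ is centered and $2\Gamma$-sub-Gaussian. In the heavy case it follows from Taylor's formula and the three bounds
$$|\mathbb E\tilde w|=O(u^{1-p})=o(\varepsilon),\qquad\lambda|\tilde w|\le4\lambda u\to0,\qquad\mathbb E\tilde w^2\le\mathbb Ew^2\le4 .$$

**Step 5: change of measure.** Let $\Phi=\lambda\sum_j\tilde w(Z,\xi_j)-n\psi(Z)$. Under the product law of Step 2, $e^\Phi$ has mean 1. The Donsker–Varadhan inequality therefore bounds $\mathbb E_A\Phi$ by (7).

Divide by $d=n\varepsilon^2$ and use (8)–(10), recalling that $Z$ has the law of $X$:
$$(\kappa+1)t\kappa'-\frac{(\kappa+1)^2t}{2(2-t)}-o(1)\le\log\kappa+\frac1d\log\frac1{\mathbb P(A)}.$$
Our choice of $t$ gives $(\kappa+1)t\kappa=(\kappa+1)^2t/(2-t)=\kappa^2-1$. Combining this with (6) and passing to the limit,
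$$\eta\le(\kappa+1)(s\kappa+2\sqrt s)+\log\frac1{1-s}.$$
This is false for small $s$. ∎

### A.4 Proof of Theorem 2

(a) Suppose systems 1 and $i$ have $n$ samples each. Apply Proposition 1 to system $i$ with $z=4\Delta_i/5$. Apply the sub-Gaussian bound to $\hat h_1(x_1^*)$ at level $\Delta_i/5$. This gives
$$\mathbb P(\hat v_i\ge\hat v_1)\le8\cdot16^de^{-n\Delta_i^2/(50\sigma_*^2)}.$$

The rest is the counting argument of Karnin, Koren and Somekh (2013). Condition on a phase starting with $k$ survivors, including system 1. If system 1 is eliminated, at least $\lfloor k/2\rfloor$ others score at least as high. At least $k/4$ of these have index $i\ge k/4$.

For such an index, $\Delta_i^2\ge k/(4H_2)$. Also $n\ge T/(2Lk)$, so $n\Delta_i^2\ge T/(8LH_2)$. By Markov's inequality, the elimination probability is at most $32\cdot16^de^{-T/(400\sigma_*^2LH_2)}$. Sum over the $L$ phases.

(b) Let $\varepsilon=\sqrt{d/n}$ and $W_1=-\hat h_1(x_1^*)/\varepsilon$. For $i>1$, let $W_i=(\hat v_i-v_i)/\varepsilon$. False selection requires $W_i+W_1\ge\kappa$ for some $i>1$.

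For fixed $x\ge1$ and $y\ge0$, uniformly over instances,
$$\mathbb P(W_i>x)\le e^{-d(I(x)-o(1))},\qquad\mathbb P(W_1\ge y)\le e^{-d(y^2/2-o(1))}.$$
The first bound is Theorem 1. The second is Chernoff's bound with $\log\mathbb Ee^{-\lambda h}\le\lambda^2/2+O(\lambda^3)$.

Let $\kappa>1$ and take a partition $1=x_0<\dots<x_N=\kappa$. The event $\{W_i+W_1\ge\kappa\}$ is contained in
$$\{W_1\ge\kappa-1\}\ \cup\ \{W_i>\kappa\}\ \cup\ \bigcup_{j<N}\{W_i>x_j,\ W_1\ge\kappa-x_{j+1}\}.$$
Use independence, take the limit, and then refine the partition. The exponent is at least
$$\min_{1\le x\le\kappa}\big[I(x)+(\kappa-x)^2/2\big].$$
This convex function is minimized where $2x^2-\kappa x-1=0$, that is, at $x=\kappa_1$.

For the converse, let system 1 have $F=\kappa\varepsilon+\xi$ with $\xi$ standard normal. Let system 2 be that of Section 5.1, and let all others be identically zero. False selection occurs whenever $W_2>\kappa_1$ and $W_1>\kappa-\kappa_1$, and this event has the stated exponent. Also $W_2\to1$ and $W_1\to0$ in probability, so the PFS tends to 1 when $\kappa<1$. ∎

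### A.5 Proofs of Proposition 2 and Corollary 1

*Proposition 2(a).* Use the system (2) with
$$q=\lceil p\rceil,\qquad k=\lfloor d/q\rfloor+1,\qquad R=2nz,\qquad\alpha=\Big(\frac k{4nz}\Big)^p .$$
Its dimension is at most $d$, and $d/q\le k\le d$. The assumption on $z$ gives $n\alpha\le1/16$. For each $x$,
$$\mathbb E\big(\min_bx_{b,J_b}\big)^q\le\prod_b\mathbb Ex_{b,J_b}=k^{-q}.$$
Hence $\sigma_p\le2R\alpha^{1/p}/k=1$ and $v\le R\alpha/k\le z/8$.

The sample contains an order with probability at least $\frac{31}{32}n\alpha$. Stocking exactly the variants of that order gives $\hat v\ge R/n=2z$. Since $n\alpha\ge(4q)^{-p}d^pn^{1-p}z^{-p}$, part (a) follows.

*Proposition 2(b).* Take $z=dn^{1/p-1}$ above. If $k\ge2$, then
$$\mathbb E\hat v-v\ge R\alpha\big(\tfrac{31}{32}-\tfrac12\big)\ge c_pz .$$
The system of Section 5.1, rescaled so that $\sigma_p=1$, has bias at least $c_p\sqrt{d/n}$. If $k=1$, then $d<q$ and $z\le\sqrt q\sqrt{d/n}$, so this second system suffices. In all cases, take the system with the larger bias. ∎

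*Corollary 1.* In either case, Theorem 1 or Theorem 3(b) gives $\mathbb P(\hat v-v>\kappa\sqrt{d/n})\to0$ for each $\kappa>1$.

For $\kappa$ above a fixed constant, Proposition 1 or Theorem 3(a) bounds these probabilities by $C\kappa^{-2}$, uniformly along the tail of the sequence. Integrate over $\kappa>0$ and apply dominated convergence.

Section 5.1 attains the constant 1. The last claim follows from Proposition 2(b), because $dn^{1/p-1}/\sqrt{d/n}=(d^{p/(p-2)}/n)^{1/2-1/p}$. ∎

### A.6 Proof of Theorem 4

Fix a system, and take $a=\Delta/6$ and $s=1/2$. Call a block *inaccurate* at $x$ if its average differs from $f(x)$ by more than $a$. By Chebyshev's inequality, this has probability at most $72\sigma_2^2m/(n\Delta^2)$. For small $c$, this is at most $(2e)^{-6}$.

Call $x$ *exceptional* if at least $m/6$ blocks are inaccurate there. A fixed point is exceptional with probability at most $2^m(2e)^{-m}=e^{-m}$.

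Let $U_0$ and $U_1$ be the sets of exceptional points in $S(a)$ and $B$. Except with probability $(8+6\cdot16^d)e^{-m}\le7\cdot16^de^{-m}$, condition (3) holds and neither $x_a$ nor $x^*$ is exceptional.

On this event, take any $y$ and the corresponding points $x,z$ of Lemma 1. More than half of the blocks are accurate at all of $x_a$, $x$ and $z$. Their objectives satisfy (4), so they are at most $v+4a$ at $y$. Thus $\tilde v\le v+4a$. Evaluating the median at $x^*$ gives $\tilde v\ge v-a$.

If these bounds hold for all $K$ systems, system 1 is selected because $5a<\Delta$. A union bound completes the proof. ∎
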